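# An Entropy Criterion for the Uniform Rate of Delta Sequence Ratios with Nearest Neighbor Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract** Density and hazard rate estimates with a $k$-nearest neighbor bandwidth at each observation have been stated to converge uniformly at the rate $r_n=\sqrt{\log(n)/k}+k/n$ for every bounded kernel. We disprove this and find what replaces it. Let the model be positive and Lipschitz, and let the kernel be supported strictly inside the nearest neighbor window, with modulus of continuity $O((\log\log 1/y)^{-1/2})$. Up to constant factors and an additive $O(r_n)$, the uniform error is almost surely the largest change in the integral of the kernel caused by a density whose entropy at every resolution $2^{-m}$ is at most $m/k$. The exponent $1/2$ cannot be lowered. Two kernels with moduli of the same order in every $L^q$ can have different polynomial rates.

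**Keywords** variable kernel estimate · nearest neighbor bandwidth · hazard rate · lower bound · relative entropy

## 1 Introduction

The uniform error of a kernel density estimate with fixed bandwidth is well understood if the kernel has bounded variation or generates a Vapnik-Chervonenkis class, see [Stute(1982)], [Giné and Guillou(2002)] and [Einmahl and Mason(2005)]. In these results the kernel affects only the constant of the stochastic term.

[Breiman et al(1977)] gave each observation its own nearest neighbor bandwidth, and [Tanner(1983)] studied this construction for the hazard rate. Uniform consistency was shown by [Schäfer(1985)] and [Devroye and Penrod(1986)]. Rates for regular kernels are due to [Schäfer(1986)] and [Weißbach(2006)], and to [Giné and Sang(2010)] for the related square root law. [Poniatowski and Weißbach] extend the setting to ratios of delta sequences. In their Section 2 they state the rate $\sqrt{\log(n)/(np_n)}+p_n$, where $np_n$ is the number of neighbors, and require of the kernel only that it be bounded.

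We ask for which kernels that rate is true, and what the rate is otherwise. For kernels supported strictly inside the window and satisfying a weak continuity condition, we bound the error from both sides by one deterministic functional of the given kernel. This yields a necessary and sufficient condition for the stated rate within that class. We also show that the exponent in the continuity condition is sharp, and that moduli of smoothness cannot replace the functional. The earlier conditions on the kernel known to us are sufficient only. Our bandwidth counts uncensored observations. A bandwidth based on the Nelson-Aalen estimator is not treated.

Several ideas come from elsewhere. An entropy constraint at one scale describes increments of the empirical process in [Deheuvels and Mason(1992)]. Constraints at all scales describe the maximum in the generalized random energy model [Derrida(1985), Bovier and Kurkova(2004)]. Our lower bound uses a truncated second moment of the kind found in [Berestycki(2017)], and Lemma 2 adapts the forward and backward martingales of [Lyons and Zheng(1988)].

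## 2 Model and Notation

Let $(X_i,\delta_i)\in\mathbb R\times\{0,1\}$ be components of i.i.d. observation vectors. An $X_i$ with $\delta_i=1$ is called an *event*. Put $F(x)=P(X_1\le x,\delta_1=1)$, with empirical version $F_n$.

For $p=p_n$ and $k=k_n=\lceil np_n\rceil$, let $R_n(t)$ be twice the distance from $t$ to its $k$th nearest event. The *window* of $t$ is $[t-R_n(t)/2,\,t+R_n(t)/2]$. Given an estimate $G_n$ of a function $G$, consider

$$\psi_n(x)=\int\frac1{R_n(t)}K\Big(\frac{x-t}{R_n(t)}\Big)\frac{dF_n(t)}{G_n(t)},\tag{1}$$

omitting terms with $R_n(t)=0$. This is estimator (1) of [Poniatowski and Weißbach] with smoother $F_n$. We use the following conditions.

- **(M1)** On an open interval $U\supset[A,B]$, where $A<B$, $F$ has a density $f$, and $f$ and $G$ are positive and Lipschitz continuous. The target is $\psi=f/G$.
- **(M2)** $\sup_U|G_n-G|=O(\sqrt{\log(n)/n})$ almost surely.
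- **(M3)** $p_n\to0$ and $np_n/\log n\to\infty$.
- **(K1)** $K$ is continuous, has integral one, and has compact support in $(-\frac12,\frac12)$.
- **(K2)** $\omega_\infty(y)=O((\log\log 1/y)^{-1/2})$ as $y\to0$.

Here $\omega_q(y)=\sup_{|z|\le y}\|K(\cdot+z)-K\|_q$. We write $\|\cdot\|$ for the supremum norm on $[A,B]$, and

$$\varepsilon_n=\sqrt{\log(n)/k},\qquad r_n=\varepsilon_n+p_n.$$

Positive constants $c,C$ may change from line to line.

Let $\mathbb T=[-\frac12,\frac12)$. Dyadic intervals are closed on the left, and those of length $2^{-m}$ form generation $m$. The operator $\Pi_m$ replaces a function by its means over these intervals. For a probability density $w$ on $\mathbb T$ put

$$H_m(w)=\int_{\mathbb T}h(\Pi_mw),\qquad h(y)=y\log y-y+1 .$$

This entropy is convex in $w$ and nondecreasing in $m$. We call $w$ *admissible* if $H_m(w)\le m/k$ for all $m\ge1$. For bounded $g$ define the seminorm

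$$\Phi_g(k)=\sup\Big\{\Big|\int_{\mathbb T}g\,(w-1)\Big|:\ w\text{ admissible}\Big\}.\tag{2}$$

Suppose $H_m(w)\le m/k$ and put $v=\Pi_mw$. From $(y-1)^2\le2(y+1)h(y)$ and the Cauchy-Schwarz inequality we get, for $D\subset\mathbb T$,

$$\Big(\int_D|v-1|\Big)^2\le\frac{2m}k\int_D(v+1),\qquad\text{hence}\qquad\int_Dv\le C\Big(|D|+\frac mk\Big).\tag{3}$$

In particular, for every $m\ge1$,

$$\Phi_g(k)\le2\|g\|_\infty\sqrt{m/k}+2\|g-\Pi_mg\|_\infty .\tag{4}$$

## 3 Two-sided bound for a given kernel

**Theorem 1** *Under (M1)–(M3) and (K1) there is a constant $C$ such that, almost surely for large $n$,*

$$\|\psi_n-\psi\|\le C\big(\Phi_K(k_n)+r_n\big).\tag{5}$$

*If (K2) holds as well, there are $c,C>0$ such that, almost surely for large $n$,*

$$\|\psi_n-\psi\|\ge c\,\Phi_K(k_n)-Cr_n.\tag{6}$$

The estimate averages $K$ over about $k$ arguments $(x-X_i)/R_n(X_i)$. At resolution $2^{-m}$, a window offers about $2^m$ choices of $x$. Making the arguments look like a sample from $w$ at that resolution has probability about $e^{-kH_m(w)}$. This explains the constraints in (2).

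The main task is to show that these constraints are, up to constants, the only obstruction. The reason is that an observation and its $k$th neighbor together supply two degrees of freedom, which separate the arguments at two nearby points $x,x'$. Sections A.1–A.4 contain the proof.

## 4 Sharpness of the continuity condition

The exponent in (K2) is the smallest one for which (6) holds for all kernels.

**Theorem 2** *Assume (M1), (M2) and $p_n=n^{-\beta}$ with $\frac13\le\beta<1$. There is a kernel $K\ge0$ satisfying (K1), with*

$$\omega_\infty(y)=O((\log\log1/y)^{-\alpha})\quad\text{for every }\alpha<\tfrac12,$$

*and a subsequence of sample sizes along which $\Phi_K(k_n)\ge c\,r_n\log n$ but $\|\psi_n-\psi\|=O(r_n)$ almost surely.*

The proof is in Section A.5. It constructs an admissible density on a set that only a few of the arguments can visit at the same time.

## 5 Applications

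### 5.1 Density and hazard rate estimates

With $\delta_i=1$ and $G_n=G=1$, (1) is the variable kernel density estimate. For left-truncated and right-censored data with entry times $L_i\le X_i$, take

$$G_n(x)=\frac1n\sum_i\mathbf 1_{\{L_i\le x\le X_i\}},\qquad G=EG_n.$$

Under independent truncation and censoring, $\psi$ is the hazard rate. Since $G_n$ is a difference of two empirical distribution functions, (M2) holds. The following criterion therefore covers both designs.

**Corollary 1** *Assume (M1), (M2), (K1), (K2) and $p_n=n^{-\beta}$ with $\frac13\le\beta<1$. Then $\|\psi_n-\psi\|=O(r_n)$ almost surely if and only if*

$$\Phi_K(k)=O\big(\sqrt{\log(k)/k}\big)\qquad(k\to\infty).$$

*Proof* Here $r_n\asymp\sqrt{\log(k_n)/k_n}$, and $k_n$ takes all large integer values. Apply Theorem 1. □

By (4), every Hölder continuous kernel meets this condition.

### 5.2 Equal smoothness and different rates

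**Theorem 3** *Assume (M1), (M2) and $p_n=n^{-\beta}$ with $\frac13\le\beta<1$. For $0<\alpha<\frac12$ there are kernels $K_1,K_2\ge0$ satisfying (K1), both with*

$$\omega_q(y)\asymp(\log1/y)^{-\alpha-1/q}\qquad\text{for all }1\le q\le\infty,$$

*such that almost surely:*

1. *for $K_1$, $\|\psi_n-\psi\|=O(\sqrt{\log(k)/k})$;*
2. *for $K_2$, $\|\psi_n-\psi\|\asymp(k\log k)^{-\alpha}$;*
3. *for $K_2$ with the fixed bandwidth $p_n$ in place of $R_n$, the error is $O(\sqrt{\log(k)/k})$.*

*Proof* The *tent* on an interval vanishes outside it, equals one at its midpoint, and is linear on each half. For $j\ge3$ put $\ell_j=2^j$ and define sets $D_j$ as follows.

- For $K_1$, let $D_j=[2^{-j},2^{1-j})$.
- For $K_2$, divide $[0,\frac14)$ into periods of length $2^{j-2-\ell_j}$. Let $D_j$ consist of the first interval of generation $\ell_j$ in each period.

In both cases $|D_j|=2^{-j}$. Let $T_j$ be the sum of the tents on the intervals of generation $\ell_j$ in $D_j$. The kernel is $\sum_j2^{-\alpha j}T_j$, normalized to integral one.

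The upper bound for $\omega_q$ follows from $\|T_j(\cdot+y)-T_j\|_q\le C2^{-j/q}\min(1,2^{\ell_j}y)$. For the lower bound, compare means over the first two quarters of a tent interval of $T_j$. They differ by $\frac12$ for $T_j$, by zero for $T_l$ with $l>j$, and by at most $2^{-\ell_j/2}$ for $l<j$. Jensen's inequality gives $\omega_q(2^{-\ell_j-2})\ge c2^{-\alpha j-j/q}$ for large $j$.

Now let $w$ be admissible and put $b_j=|\int T_j(w-1)|\le1$. With $m=\ell_j+\lceil\log_2k\rceil$ and $v=\Pi_mw$ we have

$$b_j\le\int_{D_j}|v-1|+C/k.$$

*Part 1.* By (3) at generation $j$, $\int_{D_j}v\le C(2^{-j}+j/k)$. Then (3) at generation $m$ gives $b_j\le C\sqrt{\log(k)/k}$ for $2^j\le k$. The other terms are supported in $[0,2/k]$ and contribute $O(\log(k)/k)$ by (3). Apply (5).

*Part 2.* Inequality (3) gives $b_j\le C(\sqrt{\log(k)/k}+2^j/k)$. For $2^j\ge k^{3/4}$, integrate $\lambda v\le h(v)+e^\lambda$ over $D_j$ with $e^\lambda=k^{1/4}$. This improves the bound to $b_j\le C2^j/(k\log k)$. Summing, and using $b_j\le1$ for $2^j>k\log k$, we get $\Phi_{K_2}(k)\le C(k\log k)^{-\alpha}$.

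Conversely, choose $j$ with $4k\log_2k\le2^j<8k\log_2k$. Put $w=2^{j-2}\mathbf 1_{D_j}$ on $[0,\frac14)$ and $w=1$ elsewhere. Then $H_m(w)=0$ for $m\le\ell_j/2$, and $H_m(w)\le j\le\ell_j/(2k)$ for all $m$ when $k$ is large. So $w$ is admissible. The integral $\int T_l(w-1)$ equals $\frac18-2^{-j-1}$ for $l=j$, vanishes for $l>j$, and is $O(2^{j-\ell_j/2})$ for $l<j$. Hence $\Phi_{K_2}(k)\asymp(k\log k)^{-\alpha}$, and Theorem 1 applies.

*Part 3.* By (M1) and (M2) it suffices to treat the estimate of $f$, whose bias is $O(p)$. We can write

$$T_j((x-t)/p)=\mathbf 1_{\{x-p/4<t\le x\}}\,\zeta_j(\theta-\lambda_jt).$$

Here $\zeta_j$ has period one and Lipschitz constant $2^{j-1}$, the phase $\theta\in[0,1)$ depends on $x$, and $\lambda_j$ does not. Discretize $x$ with mesh $1/n$ and, separately, $\theta$ with mesh $2^{-j}/n$. Bernstein's inequality bounds the uniform stochastic error for $T_j$ by $Cj\varepsilon_n$, outside an event of probability $n^{-2}2^{-j}$. Since $\sum_jj2^{-\alpha j}<\infty$, the claim follows. □

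## A Proofs

Throughout, $n$ is large. "With high probability" (whp) means outside an event of probability $O(n^{-2})$. By the Borel-Cantelli lemma such statements hold almost surely for large $n$.

Fix a dyadic rational $\tau<\frac12$ with $\operatorname{supp}K\subset(-\tau,\tau)$, and a compact interval $V\subset U$ with $[A,B]$ in its interior. Put

$$m_0=200\lceil\log_2n\rceil,\qquad m_j=2^jm_0,$$

$$u_x(t)=\frac{x-t}{R_n(t)},\qquad f_n[g](x)=\int\frac{g(u_x(t))}{R_n(t)}\,dF_n(t).$$

Sums over observations run over events only.

### A.1 Reduction and conditioning

Bernstein's inequality on a grid shows that, outside probability $O(n^{-11})$, we have $|F_n(I)-F(I)|\le Cp\varepsilon_n$ for all intervals $I$ of length $O(p)$ that meet $V$. Consequently

$$R_n(t)=\frac p{f(t)}(1+O(r_n))\quad(t\in V),\qquad nF_n(I)\le Ck.\tag{7}$$

If $x\in[A,B]$ and $|u_x(t)|\le\tau$, fewer than $k$ events lie between $t$ and $x$, so $|x-t|\le Cp$. Thus (1) has at most $Ck$ nonzero terms, each of size $O(1/k)$. By (M1) and (M2),

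$$\psi_n=f_n[K]/G+O(r_n)$$

uniformly on $[A,B]$, almost surely. It suffices to study $f_n[K]-f$.

Choose $c_1,C_1$ with $2c_1\le1/f\le C_1/2$ on $V$. Divide $V$ into intervals $I$ with lengths between $c_1p/8$ and $c_1p/4$. Let $\mathcal F_I$ record which observations are events in $I$, together with the positions of all other events. Put

$$\Omega_I=\{nF_n(I)\le Ck,\ \ c_1p\le R_n\le C_1p\text{ on }I\}.$$

On $\Omega_I$, the window of every $t\in I$ has $I$ in its interior. Moving events within $I$ therefore leaves $R_n$ unchanged on $I$. Hence $\Omega_I\in\mathcal F_I$, and on $\Omega_I$ the restriction of $R_n$ to $I$ is $\mathcal F_I$-measurable.

Given $\mathcal F_I$, the events in $I$ are independent copies of a variable $X$ with density $f/F(I)$. Since $R_n$ is 2-Lipschitz, $t\mapsto t+uR_n(t)$ has slope at least $1-2\tau$ for $|u|\le\tau$. So on $\Omega_I$, conditionally on $\mathcal F_I$,

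$$X+uR_n(X)\text{ has density}\le C/p,\qquad u_x(X)\text{ has density}\le C\text{ on }[-\tau,\tau].\tag{8}$$

Only boundedly many intervals $I$ contribute at a given $x\in[A,B]$. Let $0\le\varphi\le1$ vanish outside $[-\tau,\tau]$, with $\int\varphi\le m_0/k$. Then (8) and Chernoff's bound give, with $C$ independent of $\varphi$ and $x$,

$$P\Big(\sum_i\varphi(u_x(X_i))>Cm_0\Big)=O(n^{-10}).\tag{9}$$

The next lemma removes the coarse scales from a density.

**Lemma 1** *Let $w$ be a density with $H_{m_j}(w)\le m_j/k$ for all $j\ge0$. There is an admissible $w'$ with $\Pi_{m_0}w'=1$ and $\|(w-1)-10(w'-1)\|_1\le C\varepsilon_n$.*

*Proof* Put $w_0=\Pi_{m_0}w$ and $w'=1+\frac1{10}(w-w_0)\mathbf 1_{\{w_0\le2\}}$. On $\{w_0\le2\}$,

$$w'=\tfrac1{10}w+\tfrac1{10}(2-w_0)+\tfrac8{10},\qquad h(2-w_0)\le(w_0-1)^2\le4h(w_0).$$

By convexity $H_{m_j}(w')\le(m_j+4m_0)/(10k)\le m_j/(2k)$. Together with $H_{m_0}(w')=0$, this gives admissibility. The norm in question is at most $\|w_0-1\|_1+2\int_{\{w_0>2\}}w_0\le5\|w_0-1\|_1$. Now use (3). □

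### A.2 Averaging over the random bandwidth

Write $[a,b]$ for the window of $t$, and $X_{(i)}$ for the ordered events. As $t$ increases, two kinds of *pieces* alternate:

- $a=X_{(i)}$ is fixed while $b$ runs from $X_{(i+k-1)}$ to $X_{(i+k)}$;
- $b=X_{(i+k)}$ is fixed while $a$ runs from $X_{(i)}$ to $X_{(i+1)}$.

The fixed endpoint is the $k$th nearest event of $t$. We call it the *anchor* of $t$.

**Lemma 2** *Let $g$ be a Borel function, possibly depending on $n$, with $|g|\le1$ and $g=0$ outside $[-\tau,\tau]$. Then whp*

$$\sup_{x\in[A,B]}\Big|\int_V\frac{g(u_x(t))}{R_n(t)}\,dt-\int g\Big|\le Cr_n .$$

*Proof* Fix $x$. With $u=(x-\frac{a+b}2)/(b-a)$, put $\phi(a,b)=ug(u)/(b-a)$ if $c_1p\le b-a\le C_1p$, and $\phi(a,b)=0$ otherwise. Let $a^*(b)$ be the $k$th event strictly to the left of $b$, and $b^*(a)$ the $k$th event strictly to the right of $a$. Where these do not exist, the integrands below are zero.

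Along the windows, $dt/R_n=-du-u\,(db-da)/R_n$. So under (7),

$$\int_V\frac{g(u_x(t))}{R_n(t)}dt-\int g=\int\phi(a,b^*(a))\,da-\int\phi(a^*(b),b)\,db.\tag{10}$$

We compare both integrals on the right with the same sum

$$\Sigma=\frac1n\sum_i\phi(X_{(i)},X_{(i+k)})=\int\phi(a^*(b),b)\,dF_n(b)=\int\phi(a,b^*(a))\,dF_n(a).$$

The counting process $nF_n$ has intensity $n(1-F_n(b-))f(b)/(1-F(b))\le Cn$ on $V$. The integrand $\phi(a^*(b),b)$ is predictable, is bounded by $C/p$, and vanishes for $|b-x|>C_1p$. The compensated integral therefore has jumps and predictable variation at most $C/k$.

A martingale $M$ started at zero, with jumps at most $d$ and predictable variation at most $\sigma^2$, satisfies $P(|M|\ge y)\le2\exp(-y^2/(2\sigma^2+2dy))$ [van de Geer(1995)]. Combine this with the Dvoretzky-Kiefer-Wolfowitz inequality for $F_n$ and the Lipschitz continuity of $f$. Outside probability $O(n^{-6})$ we get

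$$\Sigma=f(x)\int\phi(a^*(b),b)\,db+O(r_n).$$

In reversed time the intensity is $nF_n(a)f(a)/F(a)$, and $\phi(a,b^*(a))$ is predictable. The same argument gives $\Sigma=f(x)\int\phi(a,b^*(a))\,da+O(r_n)$. Hence (10) is $O(r_n)$, whp for all $x$ in a grid of mesh $n^{-3}$.

It remains to fill in the grid. A piece with anchor $e$ contributes

$$\frac12\int g\Big(\frac{x-e}r\mp\frac12\Big)\frac{dr}r,$$

over an interval that does not depend on $x$. This vanishes unless $|x-e|\ge cp$. Replacing $x$ by a nearby $x'$ amounts to multiplying both limits by $(x-e)/(x'-e)$, which changes the integral by at most $C|x-x'|/p$. There are at most $2n$ pieces, so the discretization error is $O(1/n)$. □

### A.3 Upper bound

Inequality (5) is a special case of the following statement.

**Proposition 1** *Let $g$, possibly depending on $n$, be continuous or a dyadic step function, and vanish outside $[-\tau,\tau)$. Then whp*

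$$\Big\|f_n[g]-f\int g\Big\|\le C\big(\Phi_g(k)+\|g\|_\infty r_n\big),$$

*where $C$ does not depend on $g$.*

The proof has three steps. We may assume $\|g\|_\infty=1$. On $\Omega_I$ define

$$\vartheta_x(t)=\mathbf 1_{[-\tau,\tau)}(u_x(t))\frac{c_1p}{R_n(t)}\in[0,1].$$

Let $Z_I(g,x)$ be the sum $\sum_{X_i\in I}\vartheta_x(X_i)g(u_x(X_i))$ minus its conditional mean given $\mathcal F_I$. Since $F_n(I)/F(I)=1+O(\varepsilon_n)$, Lemma 2 yields whp, uniformly in $x\in[A,B]$,

$$f_n[g](x)=f(x)\int g+\frac1{c_1np}\sum_IZ_I(g,x)+O(r_n).$$

As $g$ may be replaced by $-g$, it suffices to show that whp, for all $I$,

$$\sup_xZ_I(g,x)\le Ck(\Phi_g(k)+\varepsilon_n).\tag{11}$$

**Step 1: decomposition.** Replace $g$ by $\Pi_{m_J}g$, with $J$ so large that the uniform error is at most $1/n$. The values of $g$ outside $[-\tau,\tau)$ do not enter $Z_I$. Give $g$ a constant value there such that $\int_{\mathbb T}g=0$. By (4), these changes alter $\Phi_g(k)$ by $O(\varepsilon_n)$.

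In the space of step functions of generation $m_J$ on $\mathbb T$ with mean zero, consider the sets

$$\mathcal C_j=\Big\{s:\ 1+\Pi_{m_j}s\ge0,\ \int h(1+\Pi_{m_j}s)\le m_j/k\Big\},\qquad0\le j\le J.$$

They are closed and convex, with the common interior point $0$. For such sets, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained [Rockafellar(1970), Corollary 16.4.1]. The support function of $\mathcal C_j$ is finite only at step functions of generation $m_j$.

Therefore $g=\sum_jg_j$ with $g_j=\Pi_{m_j}g_j$ and $\int g_j=0$, and the numbers $S_j=\sup_{s\in\mathcal C_j}\int g_js$ satisfy

$$\sum_jS_j=\sup_{s\in\bigcap_j\mathcal C_j}\int gs\le10\,\Phi_g(k)+C\varepsilon_n.\tag{12}$$

The inequality is Lemma 1. Lagrange duality and the Gibbs variational formula give

$$S_j=\inf_{\lambda>0}\frac{m_j/k+\log M_j(\lambda)}\lambda,\qquad M_j(\lambda)=\int_{\mathbb T}e^{\lambda g_j}.\tag{13}$$

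Testing with $s=(\operatorname{sign}g_j-\int\operatorname{sign}g_j)/(2\sqrt k)$ shows that $\|g_j\|_1\le2\sqrt kS_j$. Hence $\|g_j\|_\infty\le2^{m_j+1}\sqrt kS_j$.

**Step 2: a fixed point $x$.** Work on $\Omega_I$, conditionally on $\mathcal F_I$. Put $Y=\lambda\vartheta_x(X)g_j(u_x(X))$ and $M=M_j(\lambda)\ge1$. If $M\le2$, then (8) gives

$$\log Ee^Y-EY\le E(e^Y-1-Y)\le C(M-1)\le C\log M.$$

If $M>2$, then $Ee^Y\le1+CM$. Moreover, by (8) and Jensen's inequality,

$$-EY\le C\int(\lambda g_j)^-=C\int(\lambda g_j)^+\le C\log(1+M).$$

In both cases $\log Ee^{\lambda Z_I(g_j,x)}\le Ck\log M_j(\lambda)$. By (13) and Markov's inequality,

$$P\big(Z_I(g_j,x)>CkS_j\mid\mathcal F_I\big)\le e^{-8m_j}.\tag{14}$$

**Step 3: all $x$.** Write $m=m_j$. The uncentered sum in $Z_I(g_j,x)$ is a right-continuous step function of $x$. It jumps only at the points $X_i+uR_n(X_i)$ with $u\in2^{-m}\mathbb Z\cap[-\tau,\tau]$. By (8), these points are more than $2^{-6m}$ apart, except with probability $Cn^32^{-4m}\le2^{-m}$. Then the sum takes the same value at $x$ as at some point of the grid $2^{-6m}\mathbb Z$ within distance $2^{-6m}$.

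By (8) again, the conditional means at the two points differ by at most $Cn\|g_j\|_\infty2^{-5m}/p\le S_j$. A union bound in (14) now gives $\sup_xZ_I(g_j,x)\le CkS_j$, except with probability $C2^{-m_j}$. Sum these probabilities over $j$ and $I$ and use (12). This proves (11). □

### A.4 Lower bound

We prove (6) in five steps. Put $\tilde K=K-\Pi_{m_0}K$. By (4) and Proposition 1, whp $\|f_n[\Pi_{m_0}K]-f\|\le Cr_n$. It suffices to bound $\|f_n[\tilde K]\|$ from below.

**Step 1: a regular density.** By Lemma 1 there is an admissible $w'$ with $\Pi_{m_0}w'=1$ and $|\int K(w'-1)|\ge c\Phi_K(k)-C\varepsilon_n$. Put $J=\lceil\varepsilon_n^{-2}\rceil\le n$. Stop the martingale $(\Pi_mw')_{m\le m_J}$ when it first exceeds $2^{1+m/m_0}$, and call its terminal value $v$. One step can at most double the martingale, so

$$\Pi_{m_0}v=1,\qquad\Pi_{m_j}v\le2^{2+2^j},\qquad H_{m_j}(v)\le m_j/k.$$

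On the intervals stopped at a generation in $(m_{j-1},m_j]$ we have $h(v)\ge c2^jv$. Their total mass is therefore at most $Cm_0/k\le C\varepsilon_n^2$. On each of them, $v$ and $w'$ have the same integral, and $K$ oscillates by at most $Cj^{-1/2}$ by (K2). On unstopped intervals of generation $m_J$ the oscillation is at most $CJ^{-1/2}$. Hence

$$\Big|\int K(w'-v)\Big|\le C\varepsilon_n^2\sum_{j\le J}j^{-1/2}+CJ^{-1/2}\le C\varepsilon_n .$$

This is the only use of (K2).

Let $\chi$ be the indicator of $[0,\tau)$ or of $[-\tau,0)$, whichever makes $|\int K\chi(v-1)|$ larger. For a constant $0<\kappa\le\frac18$, to be fixed in Step 4, define on $\mathbb R$

$$s=\kappa\chi(v-1),\qquad w=1+s,\qquad w_j=\Pi_{m_j}w,\qquad\varphi_j=\frac{\Pi_{m_0}h(w_j)}{3\kappa2^j}.$$

Convexity gives $h(w_j)\le\kappa\chi\,h(\Pi_{m_j}v)$. Thus

$$w_0=1,\quad w_J=w,\quad w_j\le2^{2^j},\quad0\le\varphi_j\le\chi,\quad\int\varphi_j\le m_0/k.\tag{15}$$

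The number $\Theta=\int\tilde Ks=\int Ks$ satisfies $|\Theta|\ge c\kappa\Phi_K(k)-C\varepsilon_n$. If $|\Theta|<\varepsilon_n$, there is nothing to prove. Changing the sign of $\tilde K$ if necessary, we assume $\Theta\ge\varepsilon_n$.

**Step 2: independent pairs.** Put $\eta=n^{-5}$. Call the sample *regular* if the bounds leading to (7) hold and:

- (a) the events in $V$ are more than $10\eta$ apart, and the distances from any one of them to the others differ by more than $10\eta$;
- (b) the squared gaps between consecutive events in $V$ sum to at most $C/n$;
- (c) at least $cn$ intervals $[l/n,(l+1)/n)$ in the middle third of $[A,B]$ contain an event.

The sample is regular whp. Property (a) follows from a union bound over triples, and (c) from the bounded differences inequality. For (b), apply the quantile transform, write uniform spacings as normalized independent exponential variables, and use the fourth moment inequality.

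Each piece from Section A.2 is half as long as a gap, and each gap gives at most two pieces. Suppose that $N$ pieces contain the events of the middle third. Then (b), (c) and the Cauchy-Schwarz inequality give $cn\le C\sqrt{nN}+2N$. An anchor belongs to at most two pieces, so these events have at least $cn$ distinct anchors.

Write $X_{i'}$ for the anchor of $X_i$. Choose one event for each of these anchors. The resulting edges $\{i,i'\}$ form a graph of degree at most two. So there is a set $\mathcal P$ of at least $cn$ indices for which the pairs $\{i,i'\}$ are disjoint.

Call a pair *mutual* if $i''=i$. In that case we let $X_i$ be its right point if $\chi=\mathbf 1_{[0,\tau)}$, and its left point otherwise. Abbreviate $u_l=u_x(X_l)$ and $R_l=2|X_l-X_{l'}|$. For a mutual pair $u_{i'}=u_i\pm\frac12$, and our choice ensures

$$s(u_i)\tilde K(u_{i'})=0.\tag{16}$$

Let $\mathcal G$ record all $\delta_i$ and all events, except that an event in a cell $[l\eta,(l+1)\eta)\subset V$ is recorded only by its cell. Fix a value of $\mathcal G$ compatible with a regular sample, and fix $\mathcal P$. Moving events within their cells preserves the anchors of events near $[A,B]$, by (a). It also preserves $R_l\asymp p$ and the bound $Ck$ on the number of terms that can contribute at $x$.

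Let $Q$ be the law under which the events are independent and uniform in their cells. The true conditional law has density $1+O(n\eta)$ with respect to $Q$, so we may work under $Q$. Write $Q_l$ for integration over $X_l$ alone.

Let $N_0$ be the set of points within $\eta$ of an occupied cell. Suppose $x\in[A,B]\setminus N_0$, and $y$ is a function with $\Pi_{m_0}y=0$ and $\Pi_{m_0}|y|\le C$. Then

$$|Q_l\,y(u_l)|+|Q_l\,(y(u_l)/R_l)|\le C\eta^{-2}2^{-m_0}\le\eta^2.\tag{17}$$

Indeed, $u_l=(x-X_{l'})/R_l\mp\frac12$, so $|dX_l|=R_l^2\,|du_l|/(2|x-X_{l'}|)$, and $R_l\le1$ is monotone in $u_l$. The primitive of $y$ is $O(2^{-m_0})$. The second mean value theorem gives (17).

**Step 3: candidate points.** Put

$$\Gamma(x)=\frac1n\sum_{i\in\mathcal P}E_Q\frac{\tilde K(u_i)s(u_i)}{R_i}.$$

This function vanishes outside $[A,B]$, and $\int\Gamma=|\mathcal P|\Theta/n\ge c\Theta$. Off $N_0$ we have $|\Gamma|\le C$, by (17) and $|s|\le2+s$. Since $\Pi_{m_0}|s|\le2$ and $N_0$ is a union of at most $n$ intervals of length $3\eta$, also $\int_{N_0}|\Gamma|\le Cn^2\eta$.

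Let $N_1$ be the set of $x\in[A,B]$ at which $\sum_{i\in\mathcal P}E_Q\varphi_j(u_i)>Cm_0$ for some $j\le J$. The sum in (9) is at most $n$. So its conditional mean given $\mathcal G$ exceeds $Cm_0+1$ with probability $O(n^{-9})$. A union bound over $j$, Fubini's theorem and Markov's inequality show that whp $|N_1|\le1/n$. The constant defining $N_1$ does not depend on $\kappa$.

Because $\Theta\ge n^{-1/2}$, the set

$$S=\{x\in[A,B]\setminus(N_0\cup N_1):\ \Gamma(x)\ge c\Theta\}$$

then has measure at least $1/n$, for a suitable $c$.

**Step 4: first moment.** For $x\in S$ put $L_x^j=\prod_{i\in\mathcal P}w_j(u_i)$ and $L_x=L_x^J$. Define

$$\mathcal A_x=\big\{L_x^j\le2^{m_j/8}\text{ for }1\le j\le J\big\}\cap\big\{f_n[\tilde K](x)\ge c\Theta-C\varepsilon_n\big\}.$$

We claim that

$$E_Q\,L_x\mathbf 1_{\mathcal A_x}\ge1-O(n^{-2}).\tag{18}$$

Let $Q^x$ be the probability law with $Q$-density $\prod_{i\in\mathcal P}w(u_i)/Q_iw(u_i)$. By (17) this density is $L_x(1+O(\eta))$. So it suffices to estimate $Q^x(\mathcal A_x)$.

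Put $\gamma=2^{-j}$. Comparison of second derivatives gives

$$y^{1+\gamma}\le1+(1+\gamma)(y-1)+4\gamma h(y)\qquad(0\le y\le2^{1/\gamma}).$$

Hence $\Pi_{m_0}(w\,w_j^\gamma)=\Pi_{m_0}(w_j^{1+\gamma})\le1+12\kappa\varphi_j$ by (15). The pairs are independent and $x\notin N_1$, so (17) yields

$$E_QL_x(L_x^j)^\gamma\le\prod_{i\in\mathcal P}\big(1+\eta^2+12\kappa E_Q\varphi_j(u_i)\big)\le2e^{C\kappa m_0}.$$

Fix $\kappa$ so small that $e^{C\kappa}\le2^{1/16}$. Markov's inequality gives $Q^x(L^j_x>2^{m_j/8})\le C2^{-m_0/16}$. The sum over $j\le J$ is $O(n^{-2})$.

Next write $f_n[\tilde K](x)=\sum_l\xi_l$ with $\xi_l=\tilde K(u_l)/(nR_l)$. At most $Ck$ terms are not identically zero, and each is bounded by $C/k$. We treat them in two groups.

The first group consists of the $\xi_i$ with $i\in\mathcal P$, to which we add $\xi_{i'}$ if the pair is mutual. These summands are independent under $Q^x$. By (16) and (17), their means add up to $\Gamma(x)+O(\eta)$. Hoeffding's inequality bounds the deviation by $C\varepsilon_n$, except with probability $O(n^{-2})$.

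For the remaining terms, generate $Q^x$ from independent variables $W_l$. Take $X_l=W_l$ for $l\notin\mathcal P$, and let $X_i$ be a function of $(W_i,W_{i'})$ for $i\in\mathcal P$. For a remaining index $l$, the variable $X_l=W_l$ is uniform in its cell. Its anchor depends on at most two of the $W$'s, and neither is $W_l$, because mutual pairs were removed. Join $l$ to those indices.

Every subgraph of this graph has average degree at most four, so it has a proper coloring with five colors. Given the variables of four colors, the remaining terms of the fifth color are independent, with means $O(\eta^2)$ by (17). Five applications of Hoeffding's inequality bound the sum of all remaining terms by $C\varepsilon_n$ in absolute value, except with probability $O(n^{-2})$. This proves (18).

**Step 5: second moment.** Let $x,x'\in S$ and $\Delta=|x-x'|$. Put $d_0=1$ and $d_j=2^{m_j/8}$ for $j\ge1$. We show that for $0\le j\le J$,

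$$E_Q\,L_xL_{x'}\mathbf 1_{\mathcal A_{x'}}\le(1+C\eta)d_j\qquad\text{if }\Delta\ge2^{-m_j/2}.\tag{19}$$

For $j=J$ this holds for every $\Delta$, because $L_{x'}\le d_J$ on $\mathcal A_{x'}$.

For $i\in\mathcal P$, the vector $(X_i,R_i)$ is uniform on a parallelogram of area $2\eta^2$. Its image $(u,u')=(u_x(X_i),u_{x'}(X_i))$ under a projective map lives on a convex quadrilateral of diameter at most $C\eta/p^2\le1$. Its density there is

$$q_i(u,u')=\frac{\Delta^2}{2\eta^2|u-u'|^3}\le\frac1{\eta^2\Delta},$$

since $|u-u'|=\Delta/R_i\ge\Delta$.

On each dyadic square of generation $m_j$, let $\bar q_i$ be the supremum of $q_i$. The squares that meet the boundary of the quadrilateral have total area $O(2^{-m_j})$. On interior squares the relative oscillation of $q_i$ is $O(2^{-m_j}/\Delta)$. So

$$\|\bar q_i-q_i\|_1\le C\eta^{-2}2^{-m_j}/\Delta .$$

Using (17), $w_j\le2^{m_j/4}$ and $\Delta\ge2^{-m_j/2}$, we get

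$$\iint w_j(u)\bar q_i(u,u')\,du\,du'\le1+\eta^2+C\eta^{-2}2^{-m_j/4}\le1+2\eta^2 .$$

On the left of (19), enlarge $\mathcal A_{x'}$ to $\{L^j_{x'}\le d_j\}$ and each $q_i$ to $\bar q_i$. The indicator and the $\bar q_i$ are constant on products of dyadic squares of generation $m_j$. So every factor $w$ may be replaced by $w_j$ without changing the integral. The result is at most

$$d_j\prod_{i\in\mathcal P}\iint w_j(u)\bar q_i(u,u')\,du\,du'\le(1+C\eta)d_j,$$

which proves (19).

Finally let $Z=|S|^{-1}\int_SL_x\mathbf 1_{\mathcal A_x}\,dx$. For each pair $x,x'$ apply (19) with the smallest possible $j$. This gives

$$E_QZ^2\le1+C\eta+\frac C{|S|}\sum_{j=1}^J2^{-m_{j-1}/2}\,2^{m_j/8}\le1+C\eta .$$

By (18), $Q(Z>0)\ge(E_QZ)^2/E_QZ^2\ge1-O(n^{-2})$. If $Z>0$, then some $\mathcal A_x$ occurs. So whp $\|f_n[\tilde K]\|\ge c\Theta-C\varepsilon_n$, and (6) follows. □

### A.5 Sharpness

The proof of Theorem 2 has two steps. Take $\tau=\frac38$, and note that $r_n\asymp\varepsilon_n$.

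**Step 1: one sample size.** Choose powers of two $M\in[k,2k)$ and $d\in[\log^2n,2\log^2n)$. Divide $[0,\frac14)$ into $M$ equal blocks, and arrange these in groups of $d$. List all triples of distinct blocks from a common group as $\mathcal T_1,\dots,\mathcal T_J$, where $J\le Md^2$.

Let $O_j$ be the set of $u\in[0,\frac14)$ whose binary digits in places $m_{j-1}+1,\dots,m_j$ vanish. Let $D$ be the set of $u\in[0,\frac14)$ that lie in $O_j$ whenever $\mathcal T_j$ contains the block of $u$. Then $|D|\le2^{-m_0}$. Let $T$ be the sum of the tents on the intervals of generation $m_J$ in $D$.

Let $w=1$ outside $[0,\frac14)$. On each block, let $w$ be the multiple of $\mathbf 1_D$ with mean one. Each binary place is restricted in at most three blocks, so

$$H_m(w)\le\frac{3m\log2}{4M}\le\frac mk.$$

Consequently $\Phi_T(k)\ge\int T(w-1)\ge\frac1{10}$.

We now show that $f_n[T]$ is small. Fix $I$ and $j$, and discretize $x$ with mesh $c_1p2^{-m_j}$. The $2^{-m_j}$-neighborhood of $O_j$ has measure at most $3\cdot2^{-m_j/2}$. By (8), on $\Omega_I$ the conditional probability that three events of $I$ have $u_x(X_i)\in O_j$ for some common $x$ is at most

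$$Cn2^{m_j}\cdot n^3\,2^{-3m_j/2}.$$

So whp this happens for no $I$ and no $j$. For every $x$ and $I$, the arguments $u_x(X_i)\in D$ with $X_i\in I$ then occupy at most two blocks of each group.

Apply (9) to the blocks enlarged threefold, with $x$ on a grid of mesh $n^{-2}$. It follows that whp no block contains more than $Cm_0$ arguments, for any $x\in[A,B]$. Thus whp

$$\|f_n[T]\|\le\frac Ck\cdot\frac Md\cdot m_0\le\frac C{\log n}.\tag{20}$$

**Step 2: summation.** Let $T^{(\nu)}$ be this function for $n=n_\nu$, and put $\rho_\nu=\varepsilon_{n_\nu}\log n_\nu$. Choose $n_\nu\ge2^\nu$ to increase so quickly that $\sum_{\mu<\nu}\rho_\mu T^{(\mu)}$ has Lipschitz constant at most $n_\nu$, and $\sum_{\mu>\nu}\rho_\mu\le1/n_\nu$. Let $K$ be $\sum_\nu\rho_\nu T^{(\nu)}$, normalized to integral one.

Let $n=n_\nu$. By (4) and Proposition 1, the terms with $\mu\ne\nu$ together contribute $O(r_n)$ both to $\Phi_K(k)$ and, whp, to the error. The term $\mu=\nu$ has seminorm at least $c\rho_\nu$. By (20), it contributes only $O(r_n)$ to the error. This gives both assertions along $(n_\nu)$.

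It remains to check the modulus. That of the $\nu$th term is at most $\rho_\nu\min(1,2^{m_J+1}y)$, where $\log m_J\le Ck\log^4n$. For $y<2^{-2m_J}$ this is at most $2\rho_\nu\sqrt y$. For $2^{-2m_J}\le y\le e^{-3}$ it is at most

$$\rho_\nu(Ck\log^4n)^\alpha(\log\log1/y)^{-\alpha}.$$

For each $0<\alpha<\frac12$, the coefficients are $O(n_\nu^{-c})$ and hence summable. Thus $\omega_\infty(y)=O((\log\log1/y)^{-\alpha})$. □
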